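# Sharp Worst-Case Convergence Rates for Total Variation Poisson Denoising with Iterated Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abergel, Louchet, Moisan and Zeng showed that the Poisson TV-ICE algorithm, started from zero, converges linearly, with an unspecified ratio that depends on the image. We give explicit rates that are independent of the image size. Let $\lambda$ be the weight of the anisotropic total variation, let the counts lie between $m$ and $M\ge1$, and let the initial image lie between $0$ and $M+1$. Each digit of accuracy then costs $O(e^{4\lambda(M+1)})$ iterations in general, $O(1+\lambda^2M^2/m)$ iterations if $m\ge1$, and $O(1+\lambda^2M/(1-3\lambda))$ iterations if $\lambda<1/3$. We prove matching lower bounds for the worst case over images and over weights below a given value. They match up to absolute constants in the polynomial regime and, for large $M$, up to constants in the exponent otherwise. The threshold $1/3$ is exact: at this weight, an image of twelve pixels requires a number of iterations exponential in $M$.

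**Keywords:** Poisson noise; total variation; iterated conditional expectations; fixed-point algorithm; convergence rate; Thompson metric; lower bounds.

## 1 Introduction

Total variation (TV) denoising, introduced by Rudin, Osher and Fatemi [1], can be read as the maximization of a posterior density. The maximizer preserves edges, but it also creates artificial flat zones. Louchet and Moisan showed that the posterior mean is free of this defect [2, 3]. Since that mean is costly to compute, they later proposed TV-ICE [4], which repeatedly replaces each gray level by its conditional posterior mean, and they established its linear convergence for Gaussian noise.

Abergel, Louchet, Moisan and Zeng [5] extended the method to photon counts. Their main theorem states that the iterates started from the zero image converge linearly. The ratio is obtained by compactness, so the theorem does not say how the number of iterations depends on the image size, the counts or the regularization weight. Later work addressed the special function evaluated in each iteration [6]. To our knowledge, no quantitative upper or lower bound on the rate has been published.

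In this paper we determine the worst-case rate. It is bounded independently of the image size, but its dependence on the largest count $M$ changes abruptly at the weight $\lambda=1/3$. For each fixed $\lambda<1/3$, a digit of accuracy costs $O(M)$ iterations. At $\lambda=1/3$, it may cost exponentially many when some counts vanish.

From [5] we take the expression of the derivatives of the recursion as covariances, and the idea of combining monotonicity with shifts of the gray levels. We make this argument quantitative with an integration by parts in the manner of Stein [7]. To reach the threshold $1/3$, we prove a drift inequality that gives contraction in Thompson's metric [8], applied to the negative of the image. Reading contraction rates in this metric from derivatives is a classical technique [9, 10]. Our proofs do not use the convergence theorem of [5].

Section 2 proves the upper bounds. Section 3 shows that three families of images attain them. Section 4 makes the slowdown explicit on a small image, and Section 5 concludes.

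## 2 Convergence rates for Poisson TV-ICE

### 2.1 Definition

Let $\Omega$ be a rectangle of $\mathbb Z^2$, and let $\mathcal N_x$ be the list of the four neighbors of $x$. We reflect images about the border of $\Omega$, so that a missing neighbor of $x$ is replaced by $x$ itself. The present section remains valid for any finite set $\Omega$ and any lists of four pixels.

Fix $\lambda>0$. For $p\in\mathbb N=\{0,1,\dots\}$ and $a\in\mathbb R_+^4$, set
$$W(s)=s+\lambda\sum_{i=1}^4|s-a_i|,\qquad \rho(s)=\frac1Z\,s^pe^{-W(s)}\quad(s\ge0),$$
where $Z$ makes $\rho$ a probability density on $\mathbb R_+$. Let $S$ have density $\rho$, and put $f_p(a)=\mathbb E[S]$. We also write $P_p(s)=s^pe^{-s}\mathbb 1_{s>0}$.

**Definition 1 (Poisson TV-ICE [5]).** *Given counts $v:\Omega\to\mathbb N$, the recursion is $u^{n+1}=F(u^n)$, where $F(u)(x)=f_{v(x)}(u(\mathcal N_x))$.*

### 2.2 Convergence

**Theorem 1.** *Let $m,M\in\mathbb N$ and $m\le v\le M$. The map $F$ has a unique fixed point $\hat u$ in $\mathbb R_+^\Omega$, and $m\le\hat u\le M+1$. If $R\ge M+1$ and $0\le u^0\le R$, then*
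$$\|u^n-\hat u\|_\infty\le2\Big(1-\frac1\tau\Big)^n\|u^0-\hat u\|_\infty\qquad(n\ge0)\tag{1}$$
*for each of the following values of $\tau$:*

- *(a) $\tau=e^{1+4\lambda R}$, in all cases;*
- *(b) $\tau=2+16\lambda^2R^2/m$, if $m\ge1$;*
- *(c) $\tau=3+3200\,\lambda^2R/(1-3\lambda)$, if $\lambda<1/3$.*

Thus every nonnegative initialization leads to the same limit, and $\lceil\tau\log(2R/\varepsilon)\rceil$ iterations give accuracy $\varepsilon$ at every pixel.

The proof relies on four lemmas. For fixed $p$ and $a$, write $\mu=f_p(a)$. By dominated convergence, $f_p$ is $\mathcal C^1$ and, as in [5],
$$w_i:=\frac{\partial f_p}{\partial a_i}=\lambda\operatorname{cov}\big(S,\operatorname{sign}(S-a_i)\big)=2\lambda\,\mathbb E[(S-\mu)\mathbb 1_{S>a_i}]=2\lambda\,\mathbb E[(\mu-S)\mathbb 1_{S<a_i}].\tag{2}$$
The last two expressions show that $w_i\ge0$, and that $w_i>0$ when $a_i>0$. We set
$$g=1-\sum_iw_i .$$
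Let $\nu$ be the measure $p\rho(s)\,ds/s$ if $p\ge1$, and the point mass at $0$ of weight $\rho(0)$ if $p=0$. Let $\kappa$ be its total mass.

**Lemma 1.** *For every Lipschitz function $\psi$ on $\mathbb R_+$,*
$$\mathbb E[\psi(S)W'(S)-\psi'(S)]=\int\psi\,d\nu.\tag{3}$$
*Moreover,*
$$(1-4\lambda)\mu\le p+1\le(1+4\lambda)\mu,\tag{4}$$
$$\kappa\mu=p+g,\qquad\int(s-\mu)^2\,d\nu=\mu g.\tag{5}$$
*In particular, $g>0$.*

*Proof.* Integrating $(\psi\rho)'=(\psi'+p\psi/s-\psi W')\rho$ over $(0,\infty)$ gives (3). Note that $\int s\,d\nu=p$ and $\int s^2d\nu=p\mu$.

The choice $\psi(s)=s$ gives $\mathbb E[SW'(S)]=p+1$, and (4) follows from $|W'-1|\le4\lambda$. By (2), $\mathbb E[(S-\mu)W'(S)]=1-g$, so the choice $\psi(s)=s-\mu$ gives $-g=p-\kappa\mu$. Finally, $\int(s-\mu)^2d\nu=\mu(\kappa\mu-p)=\mu g$. ∎

**Lemma 2.** *One has $p(1-g)^2\le16\lambda^2\mu^2g$, and*
$$\frac1g\le2+\frac{16\lambda^2\mu^2}{p}\quad\text{if }p\ge1,\qquad\frac1g\le e^{1+(4\lambda-1)\mu}\quad\text{if }p=0.$$

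*Proof.* Let $p\ge1$. By (2), the Cauchy-Schwarz inequality and (5),
$$(1-g)^2\le16\lambda^2(\mathbb E|S-\mu|)^2\le16\lambda^2\mu\,\mathbb E\frac{(S-\mu)^2}{S}=\frac{16\lambda^2\mu^2g}{p}.$$
We conclude with $(1-g)^2/g\ge1/g-2$.

Let $p=0$. The first claim is trivial. We have $g=\mu\rho(0)$ and $\rho(s)\le\rho(0)e^{(4\lambda-1)s}$, so Jensen's inequality yields
$$1=\mathbb E\frac{e^{-S/\mu}}{\mu\rho(S)}\ge\frac1g\,\mathbb E\,e^{-S/\mu-(4\lambda-1)S}\ge\frac1g\,e^{-1-(4\lambda-1)\mu}.\qquad∎$$

**Lemma 3.** *If $0\le\ell\le m$ and $R\ge M+1$, then $F$ maps $[\ell,R]^\Omega$ into itself.*

*Proof.* The function $b\mapsto f_p(b,b,b,b)-b$ has derivative $-g<0$, and it has the sign of
$$I(b)=\int(s-b)P_p(s)e^{-4\lambda|s-b|}ds.$$
Since $f_p$ is nondecreasing in each variable, it suffices to prove that $I(p)\ge0\ge I(p+1)$.

For $k\in\mathbb N$ and $t>0$, let $\Delta_k(t)=P_k(k+t)-P_k(k-t)$. This is nonnegative, because $k\log\frac{k+t}{k-t}\ge2t$ when $t<k$. Hence $I(p)=\int_0^\infty t\Delta_p(t)e^{-4\lambda t}dt\ge0$. As $(s-p-1)P_p=-P_{p+1}'$, an integration by parts gives $I(p+1)=-4\lambda\int_0^\infty\Delta_{p+1}(t)e^{-4\lambda t}dt\le0$. ∎

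The last lemma is where the threshold appears. It states that when $g$ is very small, the pixel depends on neighbors that are, on average, brighter than its new value.

**Lemma 4.** *Let $1/5<\lambda<1/3$, $\delta=1-3\lambda$ and $R\ge\max(1,\mu)$. Then $D=\sum_iw_i(a_i-\mu)$ satisfies*
$$D+500Rg\ge4\delta.$$

*Proof.* We have $\delta<2/5$ and $D\ge-\mu\ge-R$, which settles the case $g\ge1/4$.

Assume $g<1/4$. Lemma 2 gives $p\le(16/9)^2\mu^2g$. By (4), $\mu\ge3/7$, so $g\le(7/3)^2\mu^2g$. Adding these bounds and using (5), we get
$$\kappa\le9\mu g,\qquad\int|s-\mu|\,d\nu\le\sqrt{\kappa\mu g}\le3\mu g.\tag{6}$$

1) Suppose that $\kappa\ge1/10$. If $a_i<\mu$, then (2) and (5) give
$$p\,w_i(\mu-a_i)\le2\lambda p\,\mathbb E[(\mu-S)^2\mathbb 1_{S<\mu}]\le2\lambda\mu\int(s-\mu)^2d\nu=2\lambda\mu^2g.$$
Hence $-pD\le\frac83\mu^2g$. We also have $-gD\le\mu g\le\frac73\mu^2g$. The sum of these inequalities is $-\kappa\mu D\le5\mu^2g$, so $D\ge-50\mu g$. By (6),
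$$D+500Rg\ge450\mu g\ge50\kappa\ge5.$$

2) Suppose that $\kappa<1/10$, so that $\kappa<\lambda/2$. Let $b=\min_ia_i$. Then $D\ge(1-g)(b-\mu)$ and, almost everywhere,
$$W'(s)\ge\delta+\lambda\operatorname{sign}(s-b).$$
For $\psi(s)=1+\lambda|s-b|$, this implies $\psi W'-\psi'\ge\delta+\lambda^2(s-b)$. By (3) and (6),
$$\delta+\lambda^2(\mu-b)\le\kappa+3\lambda\mu g+\lambda\kappa|\mu-b|\le10\mu g+\frac{\lambda^2}2|\mu-b|.$$
If $\mu>b$, we use $\lambda^2/2\ge1/50$ and obtain $50\delta\le500\mu g-(\mu-b)\le500Rg+D$. If $\mu\le b$, we use $3\lambda^2/2\le1/6$ and obtain $4\delta\le40\mu g+\frac23(b-\mu)\le40Rg+D$. ∎

*Proof (of Theorem 1).* By Lemma 3, the convex set $[0,R]^\Omega$ is stable under $F$, so $\mu\le R$ at every pixel of every image in it. The rows of the Jacobian of $F$ are nonnegative, with sums $1-g$. Any uniform bound $1/g\le\tau$ therefore makes $F$ a contraction of ratio $1-1/\tau$ on this set, for the norm $\|\cdot\|_\infty$.

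Since $2+t^2\le e^{1+t}$ for $t\ge0$, Lemma 2 provides such a bound in cases (a) and (b). Banach's theorem gives a fixed point and (1). The fixed point is unique in $\mathbb R_+^\Omega$ because $R$ is arbitrary, and it belongs to the stable set $[m,M+1]^\Omega$.

Consider case (c) with $\lambda\le1/5$. If $p=0$, then $1/g\le e$. If $p\ge1$, then (4) gives $\mu\le10p$, so $1/g\le2+160\lambda^2R$. This proves (1).

Finally, let $1/5<\lambda<1/3$ and $B=501R$. The change of variables $z=\log(B-u)$ maps $[0,R]^\Omega$ onto a cube. In these variables the Jacobian of $F$ is nonnegative, and by Lemma 4 its row sums are
$$\sum_iw_i\frac{B-a_i}{B-\mu}=1-\frac{D+(B-\mu)g}{B-\mu}\le1-\frac{4\delta}B.$$
So $F$ contracts $\|z-z'\|_\infty$ by this ratio. Moreover,
$$(B-R)\|z-z'\|_\infty\le\|u-u'\|_\infty\le B\|z-z'\|_\infty.$$
Since $B/(B-R)\le2$ and $B/(4\delta)\le3200\lambda^2R/\delta$, we obtain (1). ∎

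## 3 Optimality of the rates

### 3.1 The worst-case relaxation time

From now on $u^0=0$, as in [5]. We define the relaxation time
$$T(v,\lambda)=\frac1{1-r},\qquad r=\limsup_{n\to\infty}\|u^n-\hat u\|_\infty^{1/n}.$$
Then $T\ge1$, and any estimate of the form (1) forces $\tau\ge T$, whatever its prefactor. Let $\mathcal T(\Lambda,m,M)$ be the supremum of $T(v,\lambda)$ over all rectangles, all counts $m\le v\le M$ and all $0<\lambda\le\Lambda$.

Below, $c$, $C$ and $M_0$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$.

**Theorem 2.** *Let $\Lambda>0$, let $0\le m\le M$ be integers, and put $q=m+(1-3\Lambda)_+M$.*

*(i) If $q\ge1$, then*
$$\mathcal T(\Lambda,m,M)\asymp1+\frac{\Lambda^2M^2}{q}.$$

*(ii) If $q<1$ and $M\ge M_0$, then, with the convention $\log(M/0)=+\infty$,*
$$\log\mathcal T(\Lambda,m,M)\asymp\min\{\Lambda M,\ \log(M/q)\}.$$

In particular, $\log\mathcal T(\Lambda,0,M)\asymp\Lambda M$ for $\Lambda\ge1/3$ and $M\ge M_0$.

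The lower bounds come from sets of pixels that hardly interact with the rest of the image. Let $A\subset\Omega$ be nonempty. For $x\in A$, we evaluate the quantities of Section 2 at $p=v(x)$ and $a=\hat u(\mathcal N_x)$, so that $\mu=\hat u(x)$. The *leak* at $x$ is $g$ plus the sum of the $w_i$ over the neighbors of $x$ that are outside $A$.

**Lemma 5.** *If the leak is at most $\eta$ at every pixel of $A$, then $T(v,\lambda)\ge1/\eta$.*

*Proof.* We use the Collatz-Wielandt argument, and may assume $\eta<1$. The errors $d^n=\hat u-u^n$ satisfy $d^{n+1}=J_nd^n$, where $J_n$ is the average of the Jacobian of $F$ on the segment $[u^n,\hat u]$. Since $d^0=\hat u>0$, (2) gives $d^n>0$ for all $n$. The matrices $J_n$ are nonnegative and converge to the Jacobian at $\hat u$. Hence
$$\min_Ad^{n+1}\ge(1-\eta-o(1))\min_Ad^n,$$
and $r\ge1-\eta$. ∎

We shall often use the inequality $(1+t)e^{-t}\le2e^{-t/2}$. We also use the likelihood ratio comparison [11]: if the ratio of the density of $X$ to that of $Y$ is nonincreasing, then $X$ is stochastically smaller than $Y$, that is, $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for nondecreasing $\phi$.

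**Lemma 6.** *Let $x\in A$. Assume that $\hat u\ge3\mu/2$ at the neighbors of $x$ outside $A$, and that, almost everywhere,*
$$W'(s)\le-\lambda/2\ \text{ on }(0,\mu),\qquad W'(s)-p/s\ge\lambda/2\ \text{ on }(\mu,\infty).\tag{7}$$
*Then the leak at $x$ is at most $16p/(\lambda\mu)^2+34e^{-\lambda\mu/8}$. If $p\ge1$, this is at most $Cp/(\lambda\mu)^2$.*

*Proof.* Let $\theta=\lambda/2$. By (7), the density of $|S-\mu|$ multiplied by $e^{\theta t}$ is nonincreasing. So $|S-\mu|$ is stochastically smaller than an exponential variable $Y$ of rate $\theta$. For each of the at most four neighbors outside $A$, (2) gives
$$w_i\le2\lambda\,\mathbb E[Y\mathbb 1_{Y>\mu/2}]=4(1+\theta\mu/2)e^{-\theta\mu/2}\le8e^{-\theta\mu/4}.$$

We split $g=\mu^{-1}\int(s-\mu)^2d\nu$ at $\mu/2$. The part $s>\mu/2$ is at most $2p\mu^{-2}\,\mathbb E Y^2=16p/(\lambda\mu)^2$.

On $(0,\mu)$ we have $\rho'\ge(p/s+\theta)\rho$. This implies $\nu([0,\mu/2])\le\rho(\mu/2)$, including when $p=0$. It also implies
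$$1\ge\rho(\mu/2)\int_0^{\mu/2}e^{\theta t}dt\ge\rho(\mu/2)\,\frac\mu2\,e^{\theta\mu/4}.$$
The part $s\le\mu/2$ is therefore at most $\mu\rho(\mu/2)\le2e^{-\theta\mu/4}$. Summing the contributions proves the first bound. The second follows because $t^2e^{-t/8}$ is bounded on $\mathbb R_+$. ∎

### 3.2 Three families of slow images

**Lemma 7 (constant image).** *If $v$ is constant and equal to $M\ge1$, then $T(v,\lambda)\ge c(1+\lambda^2M)$.*

*Proof.* Put $L=4\lambda$. Since $T\ge1$, we may assume $L^2M\ge1$. The image $\hat u$ is a constant $\mu\in[M,M+1]$, and $\rho(s)=P_M(s)e^{-L|s-\mu|}/Z$.

On $[\mu,\mu+1/L]$ we have $0\le s-M\le2\sqrt M$, hence
$$P_M(s)\ge P_M(M)e^{-(s-M)^2/(2M)}\ge e^{-2}P_M(M).$$
Thus $Z\ge e^{-3}P_M(M)/L$. Since $Ms^{M-1}e^{-s}\le eP_M(M)$ for all $s>0$, (5) gives
$$g\le\frac{eP_M(M)}{MZ}\int_{\mathbb R}t^2e^{-L|t|}dt\le\frac{4e^4}{L^2M}.$$
We apply Lemma 5 with $A=\Omega$. ∎

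We call *domino image* the image on $\{1,2,3,4\}\times\{1,2,3\}$ that equals $p\le M$ on $A=\{(2,2),(3,2)\}$ and $M$ elsewhere. Assume that $\delta=1-3\lambda\in[0,1/7]$, that is, $2/7\le\lambda\le1/3$.

By symmetry, $\hat u$ takes a single value $\mu$ on $A$. Let $a_2,a_3,a_4$ be its values at the three neighbors of $(2,2)$ outside $A$, and let $h$ be their minimum. By (4), $h>3M/7$. The function $b\mapsto f_p(b,a_2,a_3,a_4)-b$ is strictly decreasing and vanishes at $\mu$. Using $|s-a_i|=a_i-s+2(s-a_i)_+$, we see that for $b>0$, the number $\mu-b$ has the sign of
$$\Phi(b)=\int_0^\infty te^{-\lambda t}\,\frac{G(b+t)-G(b-t)}{G(b)}\,dt,\qquad G(s)=s^pe^{-\delta s-2\lambda\sum_{i=2}^4(s-a_i)_+}\,\mathbb 1_{s>0}.\tag{8}$$

**Lemma 8 (domino image).** *Let $M\ge M_0$ and $0\le\delta\le1/7$.*

*(i) If $p\ge1$ and $\delta M/20\le p\le\delta M/10$, then $T(v,\lambda)\ge cM^2/p$.*

*(ii) If $p=0$ and $\delta\le1/M$, then $\log T(v,\lambda)\ge c\min\{M,\log(1/\delta)\}$.*

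*Proof.* We first locate $\mu$.

In case (i), let $z=p/\delta\in[M/20,M/10]$, so that $2z<h$. The function $\log G$ is concave and maximal at $z$. Its slope is $\delta$ at $z/2$ and $-\delta/2$ at $2z$. It therefore lies below the corresponding tangents, while $G\ge G(z/2)$ on $[z/2,z]$ and $G\ge G(2z)$ on $[z,2z]$. It follows that both $\Phi(z/2)$ and $-\Phi(2z)$ are at least
$$\int_0^{z/2}te^{-\lambda t}dt-\frac1{(\lambda+\delta/2)^2}\ \ge\ \frac{1-2e^{-\lambda z/4}}{\lambda^2}-\frac1{(\lambda+\delta/2)^2}.$$
This is positive for large $M$, because $\delta\ge10/M$ and $z\ge M/20$. Hence $z/2<\mu<2z$, and in particular $\mu\ge M/40$.

In case (ii), let $b=\min\{M/5,\log(1/\delta)\}$. For large $M$ we have $b\ge\log M\ge1$ and $2b+1\le h$. The fraction in (8) equals $-2\sinh(\delta t)$ for $t<b$, equals $e^{-\delta t}$ for $b<t<b+1$, and is positive afterwards. Since $\lambda+\delta<1/2$ and $\delta\le e^{-b}$,
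$$\Phi(b)\ge e^{-(b+1)/2}-\big[(\lambda-\delta)^{-2}-(\lambda+\delta)^{-2}\big]\ge e^{-(b+1)/2}-Ce^{-b}>0$$
for large $M$.

Next, $G$ is nonincreasing on $(0,\infty)$. At the point $2h/3$, the fraction in (8) is therefore at most $1$ everywhere and at most $0$ for $t<2h/3$. It is at most $e^{-2\lambda}-1$ for $h/3+1<t<2h/3$. For large $M$, this gives
$$\Phi(2h/3)\le-(1-e^{-2\lambda})\int_{h/3+1}^{2h/3}te^{-\lambda t}dt+\int_{2h/3}^\infty te^{-\lambda t}dt<0.$$
Hence $b<\mu<2h/3$.

In both cases, $h\ge3\mu/2$ and $p/\mu\le2\delta$. We have $W'=\delta-\lambda$ on $(0,\mu)$ and $W'(s)-p/s\ge\lambda-\delta$ on $(\mu,\infty)$. As $\delta\le\lambda/2$, condition (7) holds. Lemmas 5 and 6 now give $T\ge cM^2/p$ in case (i) and $T\ge e^{b/28}/34$ in case (ii). The latter proves the claim for $M_0$ large enough. ∎

For large weights, we replace the domino by a dark band whose width is proportional to the weight.

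**Lemma 9 (step image).** *Let $\Lambda\ge65$, $M\ge640$ and $m\le M/10$. There exist $\lambda\in[\Lambda/120,\Lambda]$ and an image $v$ with values in $\{m,M\}$ such that*
$$\frac1{T(v,\lambda)}\le\frac{256\,m}{(\lambda M)^2}+34e^{-\lambda M/32}.$$

*Proof.* Let $k=\lfloor\Lambda/5\rfloor\ge13$, and take a rectangle with $K>k+12\Lambda$ columns. Let $A$ consist of the first $k$ columns, with $v=m$ on $A$ and $v=M$ elsewhere. We consider weights $\lambda\in[1,\Lambda]$.

The quantity $f_p(a)$ is nondecreasing in $a$, and also in $p$, since $f_{p+1}(a)=\mathbb E[S^2]/\mathbb E[S]\ge f_p(a)$. The iterates are therefore constant on columns and nondecreasing along rows, and so is $\hat u$. Denote its column values by $U_1\le\dots\le U_K$. Put $h_j=U_{j+1}-U_j$ for $1\le j<K$, and $h_0=h_K=0$. We proceed in four steps.

1) *A balance equation.* For $t>0$, let
$$\varphi_j(t)=4\lambda^2te^{-2\lambda t-2\lambda(t-h_j)_+},\qquad Q_j=\int_0^\infty\varphi_j .$$
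Then
$$\tfrac14=Q_0\le Q_j<1,\qquad1-Q_j\le4\lambda^2\int_{h_j}^\infty te^{-2\lambda t}dt\le2e^{-\lambda h_j}.\tag{9}$$
Let $X_j$ have density $\varphi_j/Q_j$. The neighbors of a pixel of column $j$ have values $U_j-h_{j-1}$, $U_j$, $U_j$ and $U_j+h_j$. We split the fixed-point equation $\mathbb E[S-U_j]=0$ at $U_j$. With $p$ the count of column $j$, it becomes
$$Q_j\,\mathbb E\,P_p(U_j+X_j)=Q_{j-1}\,\mathbb E\,P_p(U_j-X_{j-1}).\tag{10}$$

2) *The increments of $Q$.* By the likelihood ratio comparison, each $X=X_j$ lies stochastically between the Gamma laws of shape $2$ and rates $4\lambda$ and $2\lambda$. Consequently,
$$\mathbb Ee^{X}\le\Big(1-\frac1{2\lambda}\Big)^{-2},\qquad\mathbb Ee^{-X}\ge\Big(1+\frac1{2\lambda}\Big)^{-2},\qquad\mathbb Ee^{-X/2}\le\Big(1+\frac1{4\lambda}\Big)^{-1},$$
$$\mathbb E[e^{X/2}\mathbb 1_{X\le6}]\ge\mathbb E\Big[1+\frac X2-\frac{X^2}8\Big]\ge1+\frac1{4\lambda}-\frac3{16\lambda^2}\ge1.$$
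Since $(\log P_p)'\ge-1$, the first two bounds and (10) give
$$Q_j\le\Big(\frac{2\lambda+1}{2\lambda-1}\Big)^2Q_{j-1}\le e^{3/\lambda}Q_{j-1}.\tag{11}$$
If $j\le k$ and $U_j\ge M/4$, then $(\log P_m)'\le-1/2$ on $[U_j-6,\infty)$. The last two bounds and (10) then give
$$Q_j\ge\Big(1+\frac1{4\lambda}\Big)Q_{j-1}\ge Q_{j-1}+\frac1{16\lambda}.\tag{12}$$
If $j>k$ and $U_j\le M/2$, then $(\log P_M)'\ge1/2$ on $(0,U_j+6]$, and in the same way
$$Q_{j-1}\ge Q_j+\frac1{16\lambda}.\tag{13}$$

3) *The profile on each side of the step.* Suppose that indices $j_1,\dots,j_l$ satisfy $1-Q_{j_i}\ge i/(16\lambda)$. Then (9) gives $l\le12\lambda$ and
$$\sum_{i=1}^lh_{j_i}\le\frac1\lambda\sum_{i=1}^l\log\frac{32\lambda}i\le\frac1\lambda\int_0^{32\lambda}\log\frac{32\lambda}t\,dt=32.\tag{14}$$
Let $l$ be the number of indices $j>k$ with $U_j\le M/2$. By (13), this observation applies to $j_i=k+i$. Thus $k+l<K$ and
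$$U_{k+1}\ge U_{k+l+1}-32\ge M/2-32.\tag{15}$$
If $U_1\ge M/4$, then (12) holds for all $1\le j\le k$. Applying the observation to $j_i=k-i$ for $1\le i\le k$, we get
$$U_1\ge M/4\quad\Longrightarrow\quad k\le12\lambda\ \text{ and }\ U_k\le U_1+32.\tag{16}$$

4) *The choice of $\lambda$.* For $\lambda=1$, (16) and $k\ge13$ force $U_1<M/4$. For $\lambda=\Lambda$, (11) gives $Q_j\le e^{3/5}/4<1/2$ for $j\le k$, so $h_j\le(\log4)/\Lambda$ by (9). Then (15) yields $U_1\ge U_{k+1}-1>M/4$.

The iterates are continuous in $\lambda$, and they converge uniformly on $[1,\Lambda]$ by Theorem 1. Hence $U_1$ is continuous in $\lambda$, and some $\lambda$ gives $U_1=M/4$.

For this weight, (16) shows that $\lambda\ge k/12\ge\Lambda/120$ and that $M/4\le\hat u\le M/4+32$ on $A$. Since $M\ge640$, (15) gives $U_{k+1}\ge\frac32U_k$. Each pixel of $A$ has at least three neighbors with values $\ge\mu$ and at least three with values $\le\mu$. Thus $W'\le1-2\lambda$ on $(0,\mu)$ and $W'\ge1+2\lambda$ on $(\mu,\infty)$. As $\lambda\ge1$ and $m\le\mu$, condition (7) holds, and Lemmas 5 and 6 conclude the proof. ∎

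*Proof (of Theorem 2).* We use Theorem 1 with $R=M+1\le2M$. Its three values of $\tau$ increase with $\lambda$.

(i) One of the two terms that define $q$ is at least $q/2$. The upper bound follows from Theorem 1(b) if it is the first term, and from Theorem 1(c) if it is the second.

For the lower bound, Lemma 7 with $\lambda=\Lambda$ suffices when $M\le\max(M_0,640)$ or $q\ge M/140$. Assume that neither holds. If $\Lambda\le65$, we apply Lemma 8(i) with $\delta=20q/M$ and $p=\lceil q\rceil\le2q$. This choice is admissible, since $m\le p\le M$ and $\delta\ge(1-3\Lambda)_+$, so that $\lambda\le\Lambda$. It gives $\mathcal T\ge cM^2/q$, as required. If $\Lambda>65$, then $q=m\ge1$, and Lemma 9 gives $\mathcal T\ge c\Lambda^2M^2/m$.

(ii) Here $m=0$ and $\delta:=(1-3\Lambda)_+=q/M<1/M$, so $\Lambda\ge2/7$ for large $M$. Theorem 1(a) gives $\log\mathcal T\le C\Lambda M$. If $\delta>0$, Theorem 1(c) also gives $\mathcal T\le CM/\delta\le C/\delta^2$. This proves the upper bound.

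The lower bound follows from Lemma 8(ii) with $\lambda=\min(\Lambda,1/3)$ if $\Lambda\le65$, and from Lemma 9 if $\Lambda>65$. ∎

## 4 An explicit example

The slowdown is visible from the first iterations, and it does not require very large counts. At $\lambda=1/3$, the area of the domino equals $\lambda$ times its perimeter, so the data term and the TV term balance over a long range of gray levels.

**Proposition 1.** *Consider the domino image with $p=0$, $\lambda=1/3$ and any $M\ge1$. Starting from $u^0=0$, for $x\in A$ and all $n\ge0$,*
$$u^n(x)\le6\log(2n+1),\qquad\text{whereas}\qquad\hat u(x)\ge\frac{3M}{14}.$$

*Proof.* In (8), $G=1$ on $(0,h]$. Hence $\Phi(h/2)>0$, and $\hat u(x)>h/2>3M/14$.

Let $b_n$ be the common value of $u^n$ on $A$. Then $b_{n+1}$ is the mean of a density on $\mathbb R_+$ equal to $e^{-|s-b_n|/3}$ times a nonincreasing factor. Removing this factor can only increase the mean, so
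$$b_{n+1}\le b_n+\frac{(b_n+3)e^{-b_n/3}}{2-e^{-b_n/3}}\le b_n+6e^{-b_n/6}.$$
The numbers $y_n=e^{b_n/6}\ge1$ thus satisfy $y_0=1$ and $y_{n+1}\le y_ne^{1/y_n}\le y_n+2$. ∎

For 12-bit counts ($M=4095$), the limit on $A$ exceeds $877$, while the iterates are still below $419$ after $10^{30}$ steps.

## 5 Conclusion

Poisson TV-ICE converges from every nonnegative initialization, at an explicit rate that does not depend on the number of pixels. For a fixed weight, the relaxation time is at most linear in the largest count when $\lambda<1/3$, and at most quadratic when no count vanishes. Without either restriction it can be exponential, so linear convergence alone does not guarantee a practical running time.

Theorem 2 concerns the worst case over all weights $\lambda\le\Lambda$. For each individual $\lambda<1/3$, Lemmas 7 and 8(i) also show that Theorem 1(c) with $R=M+1$ is sharp up to an absolute constant, once $M$ is large enough. Above $1/3$, our slow images use tuned weights, and we do not claim that every such weight is slow. Describing the set of weights at which exponential slowdown occurs remains an open problem.

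## References

1. Rudin, L. I., Osher, S., Fatemi, E.: "Nonlinear total variation based noise removal algorithms". *Physica D* 60, 259–268 (1992)
2. Louchet, C., Moisan, L.: "Total variation denoising using posterior expectation". *Proc. European Signal Processing Conf.* (2008)
3. Louchet, C., Moisan, L.: "Posterior expectation of the total variation model: properties and experiments". *SIAM J. Imaging Sci.* 6(4), 2640–2684 (2013)
4. Louchet, C., Moisan, L.: "Total variation denoising using iterated conditional expectation". *Proc. European Signal Processing Conf.* (2014)
5. Abergel, R., Louchet, C., Moisan, L., Zeng, T.: "Total variation restoration of images corrupted by Poisson noise with iterated conditional expectations". *Proc. Scale Space and Variational Methods in Computer Vision*, 178–190 (2015)
6. Abergel, R., Moisan, L.: "Fast and accurate evaluation of a generalized incomplete gamma function". *ACM Trans. Math. Software*, doi:10.1145/3365983 (2020)
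7. Stein, C.: *Approximate Computation of Expectations*. Institute of Mathematical Statistics (1986)
8. Thompson, A. C.: "On certain contraction mappings in a partially ordered vector space". *Proc. Amer. Math. Soc.* 14, 438–443 (1963)
9. Nussbaum, R. D.: "Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations". *Differential Integral Equations* 7, 1649–1707 (1994)
10. Gaubert, S., Qu, Z.: "The contraction rate in Thompson metric of order-preserving flows on a cone – application to generalized Riccati equations". arXiv:1206.0448 (2012)
11. Shaked, M., Shanthikumar, J. G.: *Stochastic Orders*, Section 1.C. Springer, New York (2007)
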